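# The Maximum Relative Uncertainty Theorem: A Short Proof by Whitening

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a short proof of Fiori's theorem on the maxima of Xu's relative uncertainty criterion. The covariance matrix is assumed positive definite, the numerator function increasing and the denominator function positive, and an associated scalar function is assumed to have a unique, positive point of maximum. The proof moves the eigenvalues of the covariance matrix to a common value, one at a time, and observes that a certain ratio never decreases. It needs no differentiation, eigenvalue interlacing or expansion into minors. Multiple eigenvalues are allowed and, for a strictly increasing numerator function, all the maxima are identified.

**Keywords:** Relative uncertainty; Principal subspace analysis; Determinant inequality; Rank-one perturbation.

## 1 Introduction

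A linear neural network performs principal subspace analysis when its weight vectors span the leading eigenvectors of the input covariance matrix. Xu's relative uncertainty theory (RUT) [9] obtains this behavior from an unconstrained criterion, which compares the network's response to the data with its response to white noise. The principal result of Fiori's study of RUT [3, Theorem 5] locates the maxima of that criterion. Its proof rests on two lemmas, which involve Lagrange multipliers, second derivatives along curves of the Stiefel manifold and the solution of a nonlinear matrix equation.

The aim of this note is to prove the same theorem from one elementary fact: a determinant is an affine function of any single entry. The network is kept fixed, while its input is turned into white noise one eigenvalue at a time. Each step amounts to noting that, for $\alpha,\beta\ge 0$ and $s>0$, the function $\alpha+\beta s$ is non-decreasing and the function $\alpha/s+\beta$ is non-increasing.

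Section 2 reviews the earlier proofs and Section 3 sets the notation. The whole argument is contained in Section 4, which proves two lemmas, and in Section 5, which deduces the theorem. Section 6 treats multiple eigenvalues and compares the argument with the known ones. Section 7 draws the conclusions.

## 2 Generalities on determinant maximization

Let $A$ be a $p\times p$ symmetric matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$ and let $\Phi$ be a $p\times q$ matrix, with $q\le p$. The difficulty in Fiori's theorem lies in the inequality

$$\det(\Phi^TA\Phi)\le\lambda_1\cdots\lambda_q\,\det(\Phi^T\Phi)\ . \tag{1}$$

This inequality is classical (see A. Horn [6]), and so is its case of equality. The proofs known to us follow four routes:

1. *Stationary points.* One differentiates, shows that the stationary points correspond to invariant subspaces of $A$, and selects the maxima among them. This is the route of [3]. It is also taken by Hauser, Eftekhari and Matzinger [5] and by Eftekhari and Hauser [1], who prove in addition that the ratio of the two determinants has no spurious local maxima.

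2. *Interlacing.* One orthonormalizes the columns of $\Phi$, diagonalizes $\Phi^TA\Phi$, and bounds each of its eigenvalues by the Cauchy–Poincaré theorem [7].

3. *Hadamard's inequality.* One constructs an orthonormal basis of the range of $\Phi$ whose $k$-th vector is orthogonal to the first $k-1$ eigenvectors of $A$, and bounds the determinant by the product of the diagonal entries.

4. *Minors.* One expands both determinants into $\binom pq$ terms by the Cauchy–Binet formula, or passes to the $q$-th exterior power, and compares the terms (see, e.g., [4]).

Routes 2 and 4 are the ones pointed out in [1, 5] as the easy proofs. Each of them delegates its main step to another theorem.

The argument below follows none of these routes, but its ingredients have a history. Comparing every eigenvalue with the $q$-th one is the device of Fan's proof of the maximum principle for the trace [2]. Normalization at the $q$-th eigenvalue is also the key to the Li–Mathias proof of the additive and multiplicative Lidskii inequalities [8]. The affine behavior of a determinant under a rank-one perturbation is standard [7]. What is offered here is the combination of these ideas into a direct proof of (1) and of its case of equality, which we have not met elsewhere.

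## 3 Definitions and problem formulation

The following conventions hold throughout:

- $\mathcal M(p,q)$ is the space of real $p\times q$ matrices, with $1\le q\le p$, and $Im(\Phi)$ is the column space of $\Phi$.

- $A\in\mathcal M(p,p)$ is symmetric and positive definite. By the spectral theorem, $A=\sum_{i=1}^p\lambda_if_if_i^T$, with $f_1,\dots,f_p$ orthonormal and $\lambda_1\ge\dots\ge\lambda_p>0$.

- $\tilde\Phi:=[f_1\ \cdots\ f_q]$ and $\lambda_\star:=\det(\tilde\Phi^TA\tilde\Phi)=\lambda_1\cdots\lambda_q$.

- The *gap condition* means that either $q=p$ or $\lambda_q>\lambda_{q+1}$. It holds whenever the eigenvalues are distinct, as assumed in [3].

**Definition 1 (RUT criterion).** *Given real functions $\varphi$ and $\psi$ on $(0,\infty)$, with $\psi>0$, the RUT criterion and its scalar profile are*

$$J_X(\Phi):=\frac{\varphi[\det(\Phi^TA\Phi)]}{\psi[\det(\Phi^T\Phi)]}\ ,\qquad h(u):=\frac{\varphi(\lambda_\star u)}{\psi(u)}\ , \tag{2}$$

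*for $\Phi\in\mathcal M(p,q)$ of rank $q$ and for $u>0$. If the quotient $\varphi(0)/\psi(0)$ is also defined, the same formulas define $J_X$ on all of $\mathcal M(p,q)$ and $h$ on $[0,\infty)$.*

Maxima are always taken over the whole domain of definition. In particular, $u=0$ competes in the maximization of $h$ whenever rank-deficient matrices compete in that of $J_X$, as in the proof given in [3].

When $A$ is the input covariance, $\Phi^TA\Phi$ is the output covariance of the network with connection matrix $\Phi$, and $\Phi^T\Phi$ is its output covariance under unit white noise. The two determinants in (2) are thus values of the same function at two different inputs. The proof consists in passing from the first input to a multiple of the second.

## 4 Two elementary lemmas

The first lemma describes the effect of changing one eigenvalue.

**Lemma 2 (Rank-one lemma).** *Let $B\in\mathcal M(q,q)$ be symmetric and positive semidefinite, and let $r\in\mathbb R^q$. Then, for all real $s$,*

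$$\det(B+s\,rr^T)=\alpha+\beta s\ ,\qquad\text{with }\ \alpha=\det B\ge0\ \text{ and }\ \beta\ge0\ .$$

*If $B+s\,rr^T$ is positive definite for some $s$, then $\beta=0$ only for $r=0$.*

**Proof.** Use an orthonormal basis in which $r$ lies along the first axis. Then $s\,rr^T$ just adds $s\|r\|^2$ to the $(1,1)$ entry of $B$. Hence the formula holds with $\alpha=\det B$ and $\beta=\|r\|^2\det B'$, where $B'$ is $B$ without its first row and column (and $\det B':=1$ if $q=1$). Both $B$ and $B'$ are positive semidefinite, so $\alpha,\beta\ge0$. Since $B'$ is also a principal submatrix of $B+s\,rr^T$, it is positive definite whenever the latter is. □

The second lemma changes all the eigenvalues in turn.

**Lemma 3 (Whitening lemma).** *Every $\Phi\in\mathcal M(p,q)$ satisfies*

$$\det(\Phi^TA\Phi)\le\lambda_\star\det(\Phi^T\Phi)\ . \tag{3}$$

*If $\Phi$ has rank $q$ and the gap condition holds, equality implies $\Phi=\tilde\Phi M$ for some $M\in\mathcal M(q,q)$.*

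**Proof.** Put $r_i:=\Phi^Tf_i$ and, for $t_1,\dots,t_p>0$, define

$$G(t):=\Phi^T\Big(\sum_{i=1}^pt_if_if_i^T\Big)\Phi=\sum_{i=1}^pt_i\,r_ir_i^T\ ,\qquad \rho(t):=\frac{\det G(t)}{t_1\cdots t_q}\ .$$

Let one variable $t_i$ vary, the others being fixed. By Lemma 2 with $B=\sum_{j\ne i}t_jr_jr_j^T$, the function $\rho$ is a positive constant times

$$\frac{\alpha}{t_i}+\beta\quad\text{if } i\le q\ ,\qquad\qquad \alpha+\beta t_i\quad\text{if } i>q\ . \tag{4}$$

So $\rho$ is non-increasing in each of the first $q$ variables and non-decreasing in each of the others.

Now start at $t=(\lambda_1,\dots,\lambda_p)$ and reset the variables to $\lambda_q$, one at a time. The first $q$ can only go down and the others can only go up, so no step decreases $\rho$. Therefore

$$\frac{\det(\Phi^TA\Phi)}{\lambda_\star}=\rho(\lambda_1,\dots,\lambda_p)\le\rho(\lambda_q,\dots,\lambda_q)=\frac{\det(\lambda_q\Phi^T\Phi)}{\lambda_q^{\,q}}=\det(\Phi^T\Phi)\ ,$$

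which is (3).

If equality holds, no step changes $\rho$. Under the gap condition each $t_i$ with $i>q$ strictly increases, so $\beta=0$ in that step. If $\Phi$ has rank $q$, then $G(t)$ is positive definite and Lemma 2 gives $r_i=0$. Thus the columns of $\Phi$ are orthogonal to $f_{q+1},\dots,f_p$, that is, $\Phi=\tilde\Phi M$. □

## 5 Principal result: the maxima of the RUT criterion

The first claim below contains [3, Theorem 5]. That theorem further assumes that the eigenvalues are distinct, that $\varphi$ is positive and that $\varphi$ and $\psi$ are differentiable.

**Theorem 4.** *Let $A\in\mathcal M(p,p)$ be symmetric and positive definite, and let $J_X$ and $h$ be as in Definition 1. Suppose that:*

*(a) On $(0,\infty)$, the function $\varphi$ is non-decreasing and $\psi$ is positive;*

*(b) The function $h$ attains its maximum at a unique point $\bar u$, and $0<\bar u<\infty$.*

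*Then:*

1. *The criterion $J_X$ attains its maximum, equal to $h(\bar u)$, at every matrix $\tilde\Phi M$ with $M\in\mathcal M(q,q)$ and $\det^2(M)=\bar u$.*

2. *If, in addition, $\varphi$ is strictly increasing and the gap condition holds, there are no other points of maximum.*

**Proof.** Let $\Phi$ be in the domain of $J_X$ and put $u:=\det(\Phi^T\Phi)$. Then

$$J_X(\Phi)\le h(u)\le h(\bar u)\ . \tag{5}$$

For $u>0$, the first inequality follows from (3) and (a). For $u=0$ it is an equality, because both determinants in (2) vanish. The second inequality follows from (b).

At $\Phi=\tilde\Phi M$ with $\det^2(M)=\bar u$, the two determinants equal $\lambda_\star\bar u$ and $\bar u$, so $J_X(\Phi)=h(\bar u)$. This proves the first claim.

At any point of maximum, both inequalities in (5) must then be equalities. The second one gives $u=\bar u>0$, so $\Phi$ has rank $q$. The first one gives equality in (3), if $\varphi$ is strictly increasing. Under the gap condition, Lemma 3 yields $\Phi=\tilde\Phi M$, and $\det^2(M)=u=\bar u$. □

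As $\varphi$ need not be positive, the theorem also covers the example $\varphi(u)=\ln u$, $\psi(u)=u$ considered in [3], for which $\bar u=e/\lambda_\star$.

## 6 Complements and discussion

### 6.1 Multiple eigenvalues

Multiple eigenvalues are left aside in [3, Section 7.3]. The maxima of the ratio of determinants in that case are known [1, 5]. They may also be read off from (4).

**Corollary 5.** *Assume (a) and (b), with $\varphi$ strictly increasing, but not the gap condition. A matrix $\Phi$ maximizes $J_X$ if and only if $\det(\Phi^T\Phi)=\bar u$ and*

$$f_i\in Im(\Phi)\ \text{ whenever }\lambda_i>\lambda_q\ ,\qquad f_i\perp Im(\Phi)\ \text{ whenever }\lambda_i<\lambda_q\ .$$

**Proof.** By (5), $\Phi$ is a point of maximum if and only if $\det(\Phi^T\Phi)=\bar u$ and equality holds in (3). The former condition makes $\Phi$ of rank $q$. The latter means that no step in the proof of Lemma 3 changes $\rho$. Steps with $\lambda_i=\lambda_q$ do nothing.

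A step with $\lambda_i<\lambda_q$ leaves $\rho$ unchanged exactly when $\beta=0$. This means $r_i=0$, that is, $f_i\perp Im(\Phi)$.

A step with $\lambda_i>\lambda_q$ leaves $\rho$ unchanged exactly when $\alpha=\det B=0$. Since $z^TBz=\sum_{j\ne i}t_j(f_j^T\Phi z)^2$, this happens exactly when $\Phi z$ is a multiple of $f_i$ for some $z\neq0$. As $\Phi$ has rank $q$, this means $f_i\in Im(\Phi)$. □

### 6.2 Comparison with the earlier proofs

Any proof of the theorem must establish (1). Indeed, take $\varphi(u)=u$ and $\psi(u)=1+u^2$, so that $\bar u=1$. The theorem then gives (1) for $\det(\Phi^T\Phi)=1$, and the general case follows by scaling. The relevant comparison is therefore between Lemmas 2–3 and the routes of Section 2.

- In contrast to route 1, nothing is differentiated, and the existence of a maximum need not be known in advance.

- In contrast to routes 2 and 3, the matrix $\Phi$ is never orthonormalized or otherwise modified. The eigenvalues of $\Phi^TA\Phi$ do not appear, and no intersection of subspaces is needed.

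- Route 4 is the closest, and it is about as short once the Cauchy–Binet formula is granted. That formula computes every coefficient of the polynomial $\det G(t)$. Lemma 3 shows that this computation is unnecessary: it suffices that the polynomial be homogeneous, and affine with non-negative coefficients in each variable separately. The latter property is visible in a single matrix entry. The case of equality also comes out directly as $\Phi^Tf_i=0$, with no need to recover a subspace from its minors.

Besides the spectral decomposition of $A$, the proof uses only the basic rules for determinants and the fact that the principal minors of a positive semidefinite (definite) matrix are non-negative (positive).

## 7 Conclusions

Fiori's theorem on the maxima of the RUT criterion follows from a monotonicity property. The determinant of the output covariance, divided by the product of the $q$ leading input eigenvalues, cannot decrease while the input is whitened to the level $\lambda_q$. The steps at which it stays constant identify the principal subspace. The argument concerns the global maxima of the criterion. The dynamics of the associated gradient learning system, studied in [3, Section 6], is a separate question and has not been addressed here.
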